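# A short proof of the Kolmogorov–Smirnov sure screening theorem for survival data, with its implicit conditions made explicit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fused Kolmogorov–Smirnov method screens ultrahigh-dimensional censored data by slicing each covariate and comparing Kaplan–Meier curves across slices. Liu, Zhang and Zhao (2018) stated its sure screening property under a separation condition and a smoothness condition. We give a short proof that consists of two lemmas and rests on the ordinary Dvoretzky–Kiefer–Wolfowitz inequality. It yields all their conclusions, with a smaller and explicit error bound. Besides the two stated conditions, we assume three that the original proof uses without listing them. Censoring is independent within slices, with the probability of censoring before the end of the study bounded away from one. Slices of discrete covariates have probability at least of order $1/\log n$. No active covariate is fused over fewer partitions than a covariate to be screened out. Examples show that the statement is false if any one of these three is omitted.

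*Keywords:* Kaplan–Meier estimator; Slicing; Sure screening property; Ultrahigh-dimensional survival data

## 1. Introduction

Survival studies in genomics often record far more covariates than patients. A common first step, going back to Fan and Lv (2008), is to rank the covariates by a marginal score and discard most of them. A ranking has the sure screening property if it keeps every active covariate with probability tending to one.

For censored outcomes, Zhao and Li (2012) studied scores based on the Cox model, and Song et al. (2014) used a rank statistic. Xu et al. (2020) allowed censoring to depend on the covariates. For complete data, Mai and Zou (2015) introduced the fused Kolmogorov filter. Liu et al. (2018) adapted it to censoring by slicing the covariates, and their Theorem 1 asserts sure screening for the resulting method.

The only proof of that theorem known to us is the original one, which has seven lemmas. Four are referred to Mai and Zou (2015) for proof. Another is the inequality of Bitouzé et al. (1999) for the Kaplan–Meier estimator, which rests on general empirical process theory; see also Wellner (2007). A related recent inequality of Bladt et al. (2026) requires a lower bound on the probability of remaining at risk, which is not available here.

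Our aim is to replace this chain by a short, complete argument. There are two steps.

1. Under independent censoring, one integration by parts bounds the Kaplan–Meier error by the errors of two ordinary empirical distribution functions. The identity is the Duhamel equation (Gill and Johansen, 1990), from which Bitouzé et al. (1999) also start. Its weights are monotone, so no entropy argument is needed when the constants need not be sharp.
2. We widen each sample slice to the nearest observations outside it. Given this window, the observations in the slice are independent and identically distributed. Sample, oracle and discrete slices can then be treated in one lemma.

The conditioning in the second step is familiar from nearest neighbor methods (Chaudhuri and Dasgupta, 2014; Chen, 2019). The final comparison with an unsliced Kolmogorov distance is due to Mai and Zou (2015). We claim no priority for these devices. Our contribution is to combine them into a proof that needs no concentration result for censored data.

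The printed theorem needs a correction. Its proof also uses independent censoring within slices, a lower bound on the probabilities of discrete slices, and comparable numbers of partitions. Without these, the theorem is false. We list them as C3–C5 and prove all its conclusions under C1–C5.

Section 2 describes the procedure, and Section 3 states the theorem. Section 4 gives the counterexamples, and Section 5 concludes. The proof is in the Appendix.

## 2. The fused Kolmogorov–Smirnov screening procedure

Let $T\ge0$ be the survival time, $C\ge0$ the censoring time and $\mathbf Z=(Z_1,\dots,Z_p)^{\mathrm T}$ the covariates. We observe $n$ independent copies of $(X,\delta,\mathbf Z)$, where $X=\min(T,C)$ and $\delta=I(T\le C)$. The study ends at time $\tau$, and $\|f\|=\sup_{0\le t\le\tau}|f(t)|$. The active set $\mathcal A$ consists of the indices $j$ for which $\Pr(T>t\mid\mathbf Z)$ depends on $Z_j$.

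Each $Z_j$ is either discrete or has a continuous distribution function. It is partitioned $N_j$ times, the $k$th time into $\Lambda_{kj}$ slices. Put $N=\max_jN_j$. There are two slicing schemes.

(a) For discrete $Z_j$, both schemes use the same fixed slices: single levels, with the upper levels pooled if there are infinitely many.

(b) For continuous $Z_j$, the *oracle scheme* cuts at population quantiles. Its slices are fixed intervals of probability $1/\Lambda_{kj}$.

(c) For continuous $Z_j$, the *sample scheme* cuts at sample quantiles. Each slice then contains the observations whose $Z_j$-ranks are $r+1,\dots,r+m$, where $r,m$ are nonrandom and $|m-n/\Lambda_{kj}|\le2$. This holds for all the usual definitions of a sample quantile.

Let $\widehat S_D$ be the Kaplan–Meier estimator computed from the observations with indices in $D$, an empty product being one. For either scheme, define
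$$
\widehat K_{jk}=\max_{D,D'}\|\widehat S_D-\widehat S_{D'}\|,\qquad \widehat K_j=\sum_{k=1}^{N_j}\widehat K_{jk},
$$
where $D,D'$ run over the index sets of the slices in the $k$th partition of $Z_j$. The procedure keeps the $d_n$ covariates with the largest $\widehat K_j$. The selected set is $\widehat{\mathcal A}(oracle)$ under the oracle scheme and $\widehat{\mathcal A}(d_n)$ under the sample scheme.

For a given $j$, write $S_j(t\mid z)=\Pr(T>t\mid Z_j=z)$ and $S_W(t)=\Pr(T>t\mid Z_j\in W)$. For a finite family $\mathcal W$ of sets of positive probability, put
$$
K_j(\mathcal W)=\max_{W,W'\in\mathcal W}\|S_W-S_{W'}\|.
$$
Let $K^{(o)}_{jk}$ be the value of $K_j(\mathcal W)$ when $\mathcal W$ is the $k$th oracle partition of $Z_j$.

## 3. Sure screening property

The first two conditions are those of Liu et al. (2018).

**C1.** For some $\mathcal B\supset\mathcal A$,
$$
\Delta=\min_{j\in\mathcal B}\min_kK^{(o)}_{jk}-\max_{j\notin\mathcal B}\max_kK^{(o)}_{jk}>0.
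$$

**C2.** If $Z_j$ is continuous and $\Pr(Z_j\in[d_1,d_2))\le2/\min_k\Lambda_{kj}$, then $|S_j(t\mid z_1)-S_j(t\mid z_2)|\le\Delta/8$ for all $t$ and all $z_1,z_2\in[d_1,d_2)$.

We may assume that $\mathcal B$ and its complement are nonempty, so that $\Delta\le1$. The next three conditions are implicit in the original proof. In them, $\gamma,\kappa\in(0,1]$.

**C3.** Given $Z_j\in W$, the times $T$ and $C$ are independent, and $\Pr(C\ge\tau\mid Z_j\in W)\ge\gamma$. Here $W$ is any slice if $Z_j$ is discrete, and any interval of positive probability if $Z_j$ is continuous.

**C4.** Each slice of a discrete covariate has probability at least $\kappa/\log n$.

**C5.** $N_j\ge N_{j'}$ whenever $j\in\mathcal A$ and $j'\notin\mathcal B$.

Condition C3 holds, for example, if $C$ is independent of $(T,\mathbf Z)$ and $\Pr(C\ge\tau)\ge\gamma$. Liu et al. (2018) use it when they apply the Kaplan–Meier inequality within slices and absorb the censoring survival probability at $\tau$ into their constants. They use C4 in passing from their Lemma 2 to their Lemma 5, where the slice probabilities are replaced by $1/\log n$. Their final argument interchanges $N_j$ and $N$, which amounts to taking all $N_j$ equal. Condition C5 is weaker than that.

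**Theorem 1.** *Assume C1–C5, $\Lambda_{kj}\le\log n$ for all $j,k$, and $d_n\ge|\mathcal B|$. Put*
$$
\eta=9Np(\log n)\exp\Big(-\frac{\kappa\gamma^2}{576}\,\frac{n\Delta^2}{\log n}\Big).
$$
*Then*

1. $\Pr\{\mathcal A\subset\widehat{\mathcal A}(oracle)\}\ge1-\eta$;
2. $\Pr\{\mathcal A\subset\widehat{\mathcal A}(d_n)\}\ge1-\eta$.

*For fixed $\gamma$ and $\kappa$, both probabilities tend to one if*
$$
\Delta\gg n^{-1/2}\{\log n\,\log(pN\log n)\}^{1/2}.\tag{1}
$$
*If the covariates are ranked by $\widehat K_j/N_j$ instead, the same conclusions hold without C5.*

With $c$ denoting generic positive constants, the error bounds of Liu et al. (2018) in parts 1 and 2 are
$$
\eta_1=\eta_0+cNp(\log^2n)\,e^{-cn/\log^2n+c\Delta\sqrt n},\qquad \eta_2=\eta_0+cNp\,e^{-cn/\log^2n},
$$
where $\eta_0=cNp(\log^2n)\,e^{-cn\Delta^2/\log n+c\Delta\sqrt n}$. For suitable constants, $\eta\le\eta_0$. Hence Theorem 1 implies both bounds.

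Removing the second summands also closes a gap in the original argument. If $\Delta$ and $N$ are fixed and $\log p\sim n/(\log n)^{3/2}$, then (1) holds but $\eta_1$ and $\eta_2$ diverge. In contrast, (1) always gives $\eta\to0$.

## 4. Examples

We show that none of C3–C5 can be deleted. In each example, $p=n$, $\tau=2$, $\mathcal B=\mathcal A$ and $d_n=|\mathcal A|$. Given $\mathbf Z$, the time $T$ is uniform on $(1,2)$ with probability $q(\mathbf Z)$ and uniform on $(2,3)$ otherwise. Thus $K^{(o)}_{jk}$ is the largest difference between the means of $q$ over two slices. Unless otherwise specified, the covariates are independent Bernoulli$(1/2)$ variables with $N_j=1$.

All covariates are discrete, so C2 is void and the two schemes coincide. Also, $C$ is a function of $\mathbf Z$, so $T$ and $C$ are independent given $\mathbf Z$, as Liu et al. (2018) assume. Each example satisfies C1, (1) and two of C3–C5. Yet an active covariate is lost with probability tending to one.

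**Example 1** (C3 fails). Let $q=(3Z_1+Z_2)/4$, so that $\mathcal A=\{1,2\}$ and $\Delta=1/4$. Let $C=2$ if $Z_1=Z_3$, and $C=1$ otherwise. Observations with $Z_1\ne Z_3$ are censored before any failure, so the Kaplan–Meier curves use only those with $Z_1=Z_3$. In probability, $\widehat K_1$ and $\widehat K_3$ tend to $3/4$, while $\widehat K_2$ tends to $1/4$. Hence $Z_2$ is lost.

**Example 2** (C4 fails). Let $C=2$ and $q=(1+Z_1)/3$, and let $Z_2,\dots,Z_p$ be Bernoulli$(1/n)$. Then $\Delta=1/3$ and $\widehat K_1\to1/3$ in probability. With probability tending to one, some $Z_j$ with $j\ge2$ equals 1 in exactly one observation. At $t=2$, the curve of that slice is 0 or 1, while the curve of the other slice is $1/2+o_P(1)$. Hence $Z_1$ is lost.

**Example 3** (C5 fails). Let $C=2$, $q=Z_1$ and $\Pr(Z_2=s)=2^{-s}$ for $s\ge1$. Let $\Pr(Z_1=1\mid Z_2)$ be $1/8$ if $Z_2=1$, and $7/8$ otherwise. Partition $Z_2$ twice, into three and four slices. Then $K^{(o)}_{11}=1$ and $K^{(o)}_{21}=K^{(o)}_{22}=3/4$, so $\Delta=1/4$. However, $\widehat K_1\le1$ and $\widehat K_2\to3/2$ in probability. Hence $Z_1$ is lost.

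## 5. Conclusion

Under C1–C5, sure screening for the fused Kolmogorov–Smirnov method follows from an integration by parts, a conditioning argument and a union bound. The same error bound covers oracle and sample slicing. Condition C5 can be avoided in practice by averaging over partitions. Condition C3 is a real restriction, since independence of $T$ and $C$ given the full covariate vector does not suffice.

## Appendix. Proofs of the theoretical results

We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990). If $F_m$ is the empirical distribution function of $m$ independent observations from any distribution function $F$, then
$$
\Pr\Big(\sup_x|F_m(x)-F(x)|\ge\epsilon\Big)\le2e^{-2m\epsilon^2},\qquad\epsilon>0.\tag{A.1}
$$
A weaker version would suffice, and the closing remark proves one.

**Lemma 1.** *Let $T$ and $C$ be independent, with $S(t)=\Pr(T>t)$ and $\Pr(C\ge\tau)\ge\gamma>0$. The Kaplan–Meier estimator $\widehat S$ based on $m$ independent copies of $(X,\delta)$ satisfies*
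$$
\Pr\big(\|\widehat S-S\|\ge3\epsilon/\gamma\big)\le4e^{-2m\epsilon^2},\qquad\epsilon>0.
$$

**Proof.** The case $m=0$ is trivial. Put $g(u)=\Pr(C\ge u)$, $R(u)=\Pr(X\ge u)$ and $H(u)=\Pr(X\le u,\delta=1)$. Let $\widehat R,\widehat H$ be the empirical versions of $R,H$. By independence, $R(u)=g(u)S(u-)$ and $dH=-g\,dS$, where $S(0-)=1$.

Fix $t\le\tau$, and define the following product over observed failure times $s$:
$$
w(u)=\prod_{u<s\le t}\Big\{1-\frac{\widehat H(s)-\widehat H(s-)}{\widehat R(s)}\Big\}.
$$
This right-continuous step function increases from $w(0-)=\widehat S(t)$ to $w(t)=1$. Its jumps satisfy $\widehat R\,dw=w\,d\widehat H$. Integration by parts over $[0,t]$ gives
$$
S(t)-\widehat S(t)=\int S(u-)\,dw+\int w\,dS=\int\frac{R-\widehat R}{g}\,dw+\int\frac wg\,d(\widehat H-H).
$$
On the right, the first integral is at most $\|\widehat R-R\|/\gamma$ in absolute value, because $dw$ has mass at most one. In the second, $w/g$ is nondecreasing with values in $[0,1/\gamma]$. Therefore $w/g=\int_0^{1/\gamma}I(w/g>y)\,dy$, and each set $\{w/g>y\}$ is an interval. The signed measure $d(\widehat H-H)$ of such an interval is at most $2\|\widehat H-H\|$ in absolute value. Hence
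$$
\gamma\|\widehat S-S\|\le\|\widehat R-R\|+2\|\widehat H-H\|.
$$
Now apply (A.1) to $X$, and to the variable that equals $X$ if $\delta=1$ and $\tau+1$ otherwise. □

Next we attach a *window* $W$ to each slice. A fixed slice is its own window. A sample slice with ranks $r+1,\dots,r+m$ has the window
$$
W=(Z_{(r)},Z_{(r+m+1)}),
$$
where $Z_{(s)}$ are the order statistics of the $j$th covariate, $Z_{(0)}=-\infty$ and $Z_{(n+1)}=\infty$. For continuous $Z_j$, the windows of a partition cover $\mathbb R$. They may overlap.

Let $P_j$ be the law of $Z_j$, and evaluate $P_j(W)$ and $S_W$ at the realized window. Call a slice with index set $D$ *good* if
$$
\|\widehat S_D-S_W\|<\Delta/8\quad\text{and, when }Z_j\text{ is continuous,}\quad P_j(W)\le2/\Lambda_{kj}.
$$

**Lemma 2.** *Assume C3, C4, $0<\Delta\le1$ and $\Lambda_{kj}\le\log n$. Put $\epsilon=\gamma\Delta/24$. In either scheme, each slice is good with probability at least $1-9\exp(-\kappa n\epsilon^2/\log n)$.*

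**Proof.** Write $L=\log n$ and $\Lambda=\Lambda_{kj}$. Given $D$ and $W$, the observations in $D$ are independent draws from the conditional law given $Z_j\in W$. This is clear for a fixed slice. For a sample slice, fix a set $D_0$ of $m$ indices and condition on the observations outside it. These determine the gap between their $r$th and $(r+1)$th smallest $Z_j$-values. We have $D=D_0$ exactly when every observation in $D_0$ falls in this gap, which is then $W$. Conditioning on that product event proves the claim.

By C3 and Lemma 1,
$$
\Pr\big(\|\widehat S_D-S_W\|\ge\Delta/8\big)\le4\,E\,e^{-2|D|\epsilon^2}.\tag{A.2}
$$

For a fixed slice, $|D|$ is binomial with success probability $\pi\ge\kappa/L$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the right side of (A.2) equals
$$
4\{1-\pi(1-e^{-2\epsilon^2})\}^n\le4e^{-\kappa n\epsilon^2/L}.
$$
If $Z_j$ is continuous, then also $P_j(W)=1/\Lambda$.

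For a sample slice, $|D|=m\ge n/L-2$ and $\epsilon\le1/24$, so the right side of (A.2) is at most $5e^{-n\epsilon^2/L}$. It remains to bound $P_j(W)$, and we may assume $\Lambda>2$. This probability is a sum of $m+1$ uniform spacings, so it has the law of the $(m+1)$th of $n$ uniform order statistics. Let $B$ be binomial$(n,2/\Lambda)$. Using $m\le n/\Lambda+2$, we get
$$
\Pr\{P_j(W)>2/\Lambda\}=\Pr(B\le m)\le2^mE\,2^{-B}=2^m(1-1/\Lambda)^n\le4e^{-(1-\log2)n/\Lambda}\le4e^{-n\epsilon^2/L}.
$$
Adding the two bounds proves the lemma. □

**Proof of Theorem 1.** Fix either scheme. It has at most $Np\log n$ slices, so by Lemma 2 they are all good with probability at least $1-\eta$. We work on this event.

Let $\mathcal W$ be the family of windows of the $k$th partition of $Z_j$. The triangle inequality gives $|\widehat K_{jk}-K_j(\mathcal W)|<\Delta/4$. For fixed slices, $K_j(\mathcal W)=K^{(o)}_{jk}$.

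For sample slices, put $K_j^*=\sup_{z,z'}\|S_j(\cdot\mid z)-S_j(\cdot\mid z')\|$. Each $S_W$ is an average of the curves $S_j(\cdot\mid z)$ over $z\in W$, so $K_j(\mathcal W)\le K_j^*$. Conversely, each $z$ lies in some window $W$ with $P_j(W)\le2/\Lambda_{kj}$, and C2 gives $\|S_j(\cdot\mid z)-S_W\|\le\Delta/8$. Hence
$$
K_j^*-\Delta/4\le K_j(\mathcal W)\le K_j^*.
$$
The same reasoning applies to the oracle partition, so $K^{(o)}_{jk}$ also lies in this interval. In all cases, therefore,
$$
|\widehat K_{jk}-K^{(o)}_{jk}|<\Delta/2\qquad\text{for all }j,k.
$$

Let $\theta>0$ be the midpoint of the gap in C1. Then $\widehat K_{jk}>\theta$ for $j\in\mathcal B$, and $\widehat K_{jk}<\theta$ for $j\notin\mathcal B$. For $j\in\mathcal A$ and $j'\notin\mathcal B$, condition C5 gives
$$
\widehat K_j>N_j\theta\ge N_{j'}\theta>\widehat K_{j'}.
$$
Without C5, we still have $\widehat K_j/N_j>\theta>\widehat K_{j'}/N_{j'}$. Only members of $\mathcal B$ can therefore tie with or outrank an active covariate. Since $d_n\ge|\mathcal B|$, every active covariate is selected. Finally, (1) says that $n\Delta^2/\log n\gg\log(pN\log n)$, which gives $\eta\to0$. □

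**Remark.** The sharp constants in (A.1) affect only the numbers 9 and 576. The bound $4e^{-m\epsilon^2/2}$ has the following classical proof (see Shorack and Wellner, 1986, for the martingale). By the quantile transform, take uniform observations. Then $M(u)=\{F_m(u)-u\}/(1-u)$ is a martingale on $[0,1/2]$, and $|F_m(u)-u|\le|M(u)|$. Moreover, $M(1/2)$ is the mean of $m$ independent random signs. Doob's inequality for $e^{\pm m\epsilon M(u)}$ gives
$$
\Pr\Big(\sup_{u\le1/2}|M(u)|\ge\epsilon\Big)\le2e^{-m\epsilon^2}(\cosh\epsilon)^m\le2e^{-m\epsilon^2/2}.
$$
The interval $[1/2,1]$ follows by symmetry.
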